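# Perpetual Voting: What Basic Weighted Approval Methods Can Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

In perpetual voting, a fixed electorate makes a sequence of approval-based decisions. A basic weighted approval method gives each voter a positive weight and updates it using only its old value and whether she approved the last winner. Lackner and Maly determined the axiomatic possibilities of two subclasses of these methods and left the full class open. We determine exactly which combinations of six axioms, their five and justified representation, the full class can satisfy. The answer stays the same if a voter's weight is an arbitrary positive function of her own sequence of wins and losses. In particular, we construct a basic method that satisfies simple proportionality and justified representation and has dry spells of length $O(n^2\log n)$ for $n$ voters. In contrast, within these classes, lower quota excludes both bounded dry spells and justified representation. Finally, for lower quota required after arbitrary past decisions, we characterize the weights of Perpetual PAV up to scaling and up to the weight of voters who have never lost.

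## 1 Introduction

A group that votes regularly can protect its minorities by giving more weight to members who were outvoted in the past. Such a scheme is easiest to accept if all members can check their own weights. Ideally, they only need to remember which decisions went their way, and need no information about other ballots.

Lackner and Maly [8] studied such rules in the *perpetual voting* framework of Lackner [7]. They introduced *basic weighted approval methods* (basic WAMs), along with the subclasses of *win-based* and *loss-based* WAMs. They considered three basic axioms: bounded dry spells, independence of uncontroversial decisions, and simple proportionality. They proved that a rule in either subclass satisfies at most one of these, and that Perpetual PAV is the only win-based WAM satisfying apportionment lower quota. For basic WAMs, they left open every combination of simple proportionality with the other basic axioms, and they showed that their characterization of Perpetual PAV fails. We address both issues, for basic WAMs and for the larger class of *record-based* WAMs. In the latter, a voter's weight is any positive function of her own sequence of wins and losses.

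First, we determine all satisfiable combinations of the three basic axioms, apportionment lower and upper quota, and justified representation (Theorem 1). In both classes there are exactly three maximal combinations:

- bounded dry spells, simple proportionality, and justified representation;
- simple proportionality and apportionment lower quota;
- independence of uncontroversial decisions and justified representation.

The first is achieved by a new rule, Adams-Reset. No basic WAM satisfies all three basic axioms, which answers the question of Lackner and Maly. The classification also corrects a claim in [8]: no basic WAM combines bounded dry spells with independence of uncontroversial decisions.

Second, we characterize the harmonic weights among all record-based WAMs (Theorem 9). For this we strengthen lower quota and require a rule to attain it, whenever still possible, after arbitrary past decisions. This forces the weights of Perpetual PAV, up to a common factor in each round, for all voters who have lost at least once.

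### Related work

Our starting point is [8]. The later paper of Lackner and Maly [9] also treats win-based and loss-based WAMs, and obtains stronger proportionality guarantees from rules that use information about other voters. As far as we know, the questions about basic WAMs have remained open.

*Justified representation* is due to Aziz et al. [1] and was adapted to perpetual voting by Bulteau et al. [4]. Chandak et al. [5] showed that Perpetual Phragmén satisfies proportional justified representation (PJR), and noted that Perpetual PAV fails even its weak version. We extend this failure to every record-based WAM. Borodin and Lueger [3] study the strategic properties of WAMs. They also prove justified representation for a greedy rule that gives satisfied voters weight zero. Kozachinskiy et al. [6] bound the total number of losses of a voter under restrictions on conflicts between voters, whereas we bound consecutive losses for arbitrary preferences.

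From *apportionment* [2], we borrow the divisors of Adams's method and the averaging argument behind its upper quota property. Our rule combines these divisors with the weights of Lackner's Perpetual Reset [7]. The device of storing extra information in the numerical value of a weight is taken from [8].

## 2 The Perpetual Voting Framework

We use the model of [7, 8]. There is a set $N$ of $n$ voters. A *$k$-decision sequence* specifies, for each round $i\le k$, a finite set $C_i$ of alternatives and a non-empty approval set $A_i(v)\subseteq C_i$ for each voter $v$. A *perpetual voting rule* selects a winner $w_i\in C_i$ based on the first $i$ rounds and the earlier winners. Voter $v$ *wins* round $i$ if $w_i\in A_i(v)$, and *loses* it otherwise.

A voter's *record* after $k$ rounds is the word $\sigma\in\{0,1\}^k$ with a $1$ for each win and a $0$ for each loss. We write $s(\sigma)$ and $\ell(\sigma)$ for its numbers of wins and losses, and $\sigma_{\le j}$ for its prefix of length $j$.

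### Weighted Approval Methods

A *weighted approval method* (WAM) gives each voter $v$ a weight $\alpha_k(v)$ in round $k$, with $\alpha_1(v)=1$. As in the definition in [8], **weights are positive** throughout. The *score* of an alternative is the total weight of the voters approving it, and an alternative of maximum score wins. Each set of alternatives carries a fixed tie-breaking order. In a counterexample we may thus decide who is favoured in ties, by assigning roles to the alternatives accordingly.

A WAM is *basic* if there are functions $f$ and $g$, independent of $N$, with $g(x)\le x\le f(x)$, such that a weight $x$ becomes $f(x)$ after a loss and $g(x)$ after a win. It is *win-based* if $f$ is the identity, and *loss-based* if $g$ is the identity. *Perpetual PAV* is the win-based WAM in which a voter with $s$ wins has weight $1/(s+1)$.

**Definition 1.** A WAM is *record-based* if there is a function $h\colon\{0,1\}^*\to\mathbb R_{>0}$, independent of $N$, such that a voter with record $\sigma$ has weight $h(\sigma)$ in the next round.

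Every basic WAM is record-based. We write $z_k=h(0^k)$ for the weight in round $k+1$ of a voter who has never won.

### Axioms

A decision sequence is *simple* if all rounds are identical and each voter approves exactly one alternative. The voters approving a given alternative, if there are any, form a *party*. A party of size one is a *singleton*. Under a WAM, each round of a simple sequence is won by exactly one party.

The first five axioms below are those of [8]. The sixth is stated as in [5].

- **Bounded dry spells (BD).** There is a function $d$, called a *dry spell guarantee*, such that no voter ever loses $d(n)$ consecutive rounds.
- **Independence of uncontroversial decisions (IUD).** Suppose we insert, at any position, a round in which $c$ is the only alternative approved by all voters. Then $c$ wins this round, and all other winners are unchanged.
- **Simple proportionality (SP).** In a simple $n$-decision sequence with $n$ voters, each party of size $x$ wins exactly $x$ rounds.
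- **Apportionment lower quota (ALQ).** In a simple $k$-decision sequence, each party of size $x$ wins at least $\lfloor kx/n\rfloor$ rounds.
- **Apportionment upper quota (AUQ).** In a simple $k$-decision sequence, each party of size $x$ wins at most $\lceil kx/n\rceil$ rounds.
- **Justified representation (JR).** If the members of a group $S$ have a commonly approved alternative in each of some $m$ rounds, and $|S|\ge n/m$, then some member of $S$ wins at least one round.

Taking $k=n$ shows that ALQ implies SP.

## 3 Basic and Record-Based Weighted Approval Methods

Our main result is the following classification. We prove its parts in this section and in Section 4.1.

**Theorem 1.** *For $X\subseteq\{\mathrm{BD},\mathrm{IUD},\mathrm{SP},\mathrm{ALQ},\mathrm{AUQ},\mathrm{JR}\}$, the following are equivalent.*

1. *Some basic WAM satisfies all axioms in $X$.*
2. *Some record-based WAM satisfies all axioms in $X$.*
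3. *$X$ is contained in $\{\mathrm{BD},\mathrm{SP},\mathrm{JR}\}$, in $\{\mathrm{SP},\mathrm{ALQ}\}$, or in $\{\mathrm{IUD},\mathrm{JR}\}$.*

### Independence of Uncontroversial Decisions

Under IUD, only the number of losses in a record can matter.

**Theorem 2.** *A record-based WAM satisfies IUD if and only if there are positive numbers $\beta_0=1,\beta_1,\beta_2,\dots$ such that*
$$h(\sigma)=h(1^k)\,\beta_{\ell(\sigma)}\qquad\text{for all }k\text{ and all }\sigma\in\{0,1\}^k.$$
*A basic WAM satisfies IUD if and only if it makes the same decisions as some loss-based WAM.*

*Proof.* Suppose $h$ has this form. The common factor $h(1^k)$ affects no decision. In an inserted round, the unanimously approved alternative has the strictly highest score, so nobody's number of losses changes. Thus IUD holds.

Conversely, assume IUD and put $\beta(\sigma)=h(\sigma)/h(1^k)$ for $\sigma\in\{0,1\}^k$. Let $\sigma'$ arise from $\sigma$ by inserting a $1$. It suffices to show $\beta(\sigma')=\beta(\sigma)$, since deleting all wins then gives $\beta(\sigma)=\beta(0^{\ell(\sigma)})$.

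Suppose the two values differ, and choose positive integers $p,q$ with $q/p$ strictly between them. Take two alternatives $a,b$, a set $P$ of $p$ voters, and a set $Q$ of at least $q$ further voters. In round $j\le k$, the voters in $Q$ approve $\{a\}$. Those in $P$ approve $\{a\}$ if $\sigma_j=1$, and $\{b\}$ otherwise. If $Q$ is large enough, $a$ wins all these rounds, so the resulting records are $\sigma$ for $P$ and $1^k$ for $Q$. In round $k+1$, the voters in $P$ approve $\{b\}$, exactly $q$ voters in $Q$ approve $\{a\}$, and the rest approve $\{a,b\}$. Then $b$ wins if and only if $p\beta(\sigma)>q$.

Now insert a round in which everyone approves $\{a\}$, at the position of the additional $1$. By IUD, $a$ still wins all rounds before the last, so the records become $\sigma'$ and $1^{k+1}$. Hence $b$ wins the last round if and only if $p\beta(\sigma')>q$. The last winner has changed, a contradiction.

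Finally, suppose the rule is basic. From $h(0^\ell0)\ge h(0^\ell1)$ we get $\beta_{\ell+1}\ge\beta_\ell$. If equality holds, applying $f$ gives $h(0^\ell00)=h(0^\ell10)$, and so $\beta_{\ell+2}=\beta_{\ell+1}$. Thus the sequence increases strictly until it possibly becomes constant. The map $\beta_\ell\mapsto\beta_{\ell+1}$ is therefore well defined and yields a loss-based WAM with the same decisions. ∎

The next result extends Propositions 1 and 5 of [8] on loss-based WAMs. Its proof is in Appendix A.

**Proposition 3.** *A record-based WAM that satisfies IUD fails both BD and SP.*

This contradicts Proposition 4 of [8], which states that the Exponential Rule satisfies BD and IUD. Up to a common factor, that rule divides the weight of each winner of round $k$ by $2^{k!}$. On two rounds with the profile $(\{a\},\{a\},\{a\},\{b\})$ it selects $(a,a)$, since $3/2>1$. After an initial round in which everyone approves $\{c\}$, it selects $(c,a,b)$, since $3/4<1$. So the rule fails IUD. The discrepancy comes from Proposition 3 of [8], whose condition is necessary for IUD but not sufficient.

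### Bounded Dry Spells and Simple Proportionality

To end a dry spell, a rule has to favour voters who have waited for a long time. It must do so without awarding an extra round to a small party in a large electorate, although a voter's weight cannot depend on $n$. The following rule achieves this by measuring the waiting time relative to the number of the current round.

**Adams-Reset.** The *state* of a voter in round $k$ is $(k,s,t)$, where $s$ is her number of earlier wins and $t$ is the last round she won ($t=0$ if $s=0$). Her weight is
$$
\alpha(k,s,t)=\begin{cases}k^3&\text{if }s=0,\\[1mm]
\theta(k,s,t)\cdot\max\left\{\dfrac1s,\dfrac{k-t}{2k}\right\}&\text{if }s\ge1.\end{cases}
$$
Here the $\theta(k,s,t)$ are fixed rational numbers with
$$1-\frac1k<\theta(k,s,t)<1-\frac1{k+1},$$
chosen so that different states have different weights.

Such numbers exist: if we choose them one at a time in order of $k$, each choice has to avoid only finitely many values. Their sole purpose is to make the state recoverable from the weight. Note that every voter with a win has weight less than $1$.

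**Theorem 4.** *Adams-Reset (i) is a basic WAM, (ii) satisfies SP, and (iii) has a dry spell guarantee of $\lceil84n^2\ln(8n)\rceil$.*

Parts (i) and (iii) are proved in Appendix A.

*Proof of (ii).* Consider a simple $n$-decision sequence with $n$ voters. It suffices to show that no party wins more rounds than it has members. Suppose that a party of size $x$ has its first $x+1$ wins in rounds $t_1<\dots<t_{x+1}\le n$.

Call a round *early* if some party has no win before it. The early rounds form an initial segment containing $t_1$. Let $t_1,\dots,t_e$ be those of the $x+1$ rounds that are early. We claim that
$$x\ge2(e-1).\tag{1}$$
This is clear for $e=1$. If $e\ge2$, then in round $t_e$ each member of our party has weight at most $\max\{1/(e-1),1/2\}$, while a party without a win has score at least $t_e^3\ge e$. Hence $x\ge e\cdot\min\{e-1,2\}\ge2(e-1)$.

Now let $k$ be a round that is not early. Let $x_i$ be the size of party $i$ and $s_i\ge1$ its number of earlier wins. Since $\sum_i x_i=n$ and $\sum_i s_i=k-1$, some party has $x_i/s_i\ge n/(k-1)$. Its score exceeds $(1-1/k)\cdot n/(k-1)=n/k$. So for $e<j\le x+1$ we have
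$$x\cdot\max\left\{\frac1{j-1},\frac{t_j-t_{j-1}}{2t_j}\right\}>\frac n{t_j}.$$
That is, each such $j$ satisfies
$$\text{(A)}\quad t_j>(j-1)\frac nx\qquad\text{or}\qquad\text{(B)}\quad t_j-t_{j-1}>\frac{2n}x.$$
If some such $j$ satisfies (A), take the largest one. All later indices satisfy (B), and so
$$t_{x+1}>(j-1)\frac nx+(x+1-j)\frac nx=n.$$
Otherwise all $x+1-e$ indices satisfy (B). By (1), $x+1-e\ge x/2>0$, so again $t_{x+1}>n$. Both cases contradict $t_{x+1}\le n$. ∎

### Justified Representation

The usual greedy argument for JR [1, 3] ignores voters who have already won. It can be adapted to positive weights, provided that they are small enough (Appendix A).

**Proposition 5.** *A record-based WAM satisfies JR if, in every round $k$, the weight of a voter without a win is at least $k^3$ times the weight of any voter with a win.*

Thus Adams-Reset satisfies JR. So does the loss-based WAM that gives weight $((\ell+1)!)^3$ to a voter with $\ell$ losses. The latter also satisfies IUD.

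## 4 Stronger Forms of Proportionality

### 4.1 The Cost of Upper and Lower Quota

Upper quota is ruled out within two rounds.

**Proposition 6.** *No record-based WAM satisfies AUQ.*

*Proof.* Choose an integer $M\ge2$ with $Mh(1)>h(0)$, and take a party of size $M$ and $M$ singletons. The large party wins the first two rounds, but its upper quota is $1$. ∎

Lower quota is attained by Perpetual PAV, whose dry spells are unbounded [7]. No choice of record-based weights repairs this. The conflict remains if we keep SP and allow lower quota to be missed by a constant.

**Theorem 7.** *Let $c\ge0$ be an integer. Suppose that a record-based WAM satisfies SP and, in every simple $k$-decision sequence, gives each party of size $x$ at least $\lfloor kx/n\rfloor-c$ wins. Then for every integer $D\ge1$ there is a decision sequence with $4c+6$ voters and $42(c+1)D$ rounds in which some voter loses $D$ consecutive rounds.*

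*In particular, every record-based WAM satisfying ALQ has unbounded dry spells with six voters.*

The proof is in Appendix B. It takes two records that arise in two different large electorates, compares their weights through $z_k$, and reproduces both in one small electorate.

**Theorem 8.** *No record-based WAM satisfies both ALQ and JR.*

*Proof.* Assume ALQ. Consider a simple $18$-decision sequence with three parties of size $3$ and $18$ singletons. Each of the three parties wins at least $18\cdot3/27=2$ rounds. Let $p_i<q_i$ be the first two rounds won by party $i\in\{1,2,3\}$. These six rounds are distinct. Let $\eta_i$ be the record of length $q_i-1$ whose only win is in round $p_i$. Before each of the $18$ rounds, some singleton has not yet won. Hence
$$3h(\eta_i)\ge z_{q_i-1}.\tag{2}$$

Choose a multiple $U$ of $3$ such that $Uz_k\ge h(\sigma)$ for all $k\le17$ and $\sigma\in\{0,1\}^k$. We form a new electorate from disjoint groups $G,F_1,\dots,F_{18}$. The groups $F_{q_1},F_{q_2},F_{q_3}$ have size $2U/3$ and all others have size $U$, so $n=18U$. The alternatives are $a$, $b$, and one alternative $b_v$ for each voter $v$. Ties favour $a$. In round $k\le18$:

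- the voters in $F_k$ approve $\{a\}$, and so do those in $F_{p_i}$ if $k=q_i$;
- the voters in $G$ approve $\{b\}$;
- every other voter $v$ approves $\{b_v\}$.

We show by induction that $a$ wins every round. If it has won all rounds before $k$, the voters in $G$ and $F_k$ have record $0^{k-1}$. So every alternative other than $a$ has score at most $Uz_{k-1}$. If $k\notin\{q_1,q_2,q_3\}$, then $a$ has score $Uz_{k-1}$. If $k=q_i$, the voters in $F_{p_i}$ have record $\eta_i$, and by (2) the score of $a$ is
$$\tfrac23Uz_{k-1}+Uh(\eta_i)\ge Uz_{k-1}.$$
Thus $a$ wins round $k$. The group $G$ has size $n/18$ and agrees in all $18$ rounds, but none of its members ever wins. This violates JR. ∎

The group $G$ in this proof is *closed*: in every round its members have the same approval set, which is disjoint from those of all other voters. Parties are closed as well. Hence no record-based WAM guarantees every closed group $S$ at least $\lfloor k|S|/n\rfloor$ wins in $k$ rounds. In other words, every record-based WAM fails lower quota for closed groups [9], and therefore also Weak PJR [5].

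*Proof of Theorem 1.* Clearly statement 1 implies statement 2. Assume statement 2. By Proposition 6, $\mathrm{AUQ}\notin X$. If $\mathrm{IUD}\in X$, then Proposition 3 excludes BD and SP, and hence ALQ, so $X\subseteq\{\mathrm{IUD},\mathrm{JR}\}$. If $\mathrm{IUD}\notin X$ and $\mathrm{ALQ}\in X$, then Theorems 7 and 8 give $X\subseteq\{\mathrm{SP},\mathrm{ALQ}\}$. In the remaining case, $X\subseteq\{\mathrm{BD},\mathrm{SP},\mathrm{JR}\}$.

Finally, each of the three sets is satisfied by a basic WAM. Adams-Reset satisfies BD, SP and JR. Perpetual PAV satisfies SP and ALQ, by [8, Proposition 10] or Theorem 9 below. The loss-based WAM given after Proposition 5 satisfies IUD and JR. ∎

| | BD+IUD | BD+SP | IUD+SP | BD+IUD+SP | BD+ALQ | JR+ALQ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| basic WAMs, as stated in [8] | ✓ | ? | ? | ? | – | – |
| basic WAMs, Theorem 1 | × | ✓ | × | × | × | × |
| record-based WAMs, Theorem 1 | × | ✓ | × | × | × | × |

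*Table 1: Satisfiable combinations of axioms. A dash marks a combination not listed in [8, Table 1].*

### 4.2 A Characterization of Harmonic Weights

ALQ cannot determine the weights of a record-based WAM, because some records never arise in simple sequences. For example, under Perpetual PAV no party has a record beginning with $0111$: in round $4$ it would face a party that is at least as large and has fewer wins. The weights of all such records can be changed without affecting ALQ. However, a perpetual rule is also defined after past decisions that it did not make itself, and we can require ALQ there too.

**Definition 2.** A rule satisfies *persistent ALQ* if the following holds for every simple $K$-decision sequence and every $0\le k<K$. Assign each of the first $k$ rounds to an arbitrary party. If the remaining rounds can be assigned so that each party of size $x$ wins at least $\lfloor Kx/n\rfloor$ rounds in total, then the rule's choices in the remaining rounds achieve this. *Persistent SP* is the same requirement restricted to $K=n$.

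For $k=0$, these requirements are ALQ and SP. The next two results are proved in Appendix B.

**Theorem 9.** *A record-based WAM satisfies persistent ALQ if and only if, for every $k\ge1$,*
$$h(\sigma)=\frac{z_k}{s(\sigma)+1}\quad\text{for all }\sigma\in\{0,1\}^k\setminus\{1^k\},\qquad\text{and}\qquad h(1^k)<\frac{z_k}k.$$

Perpetual PAV meets this condition with $z_k=1$. Since it is the only win-based WAM satisfying ALQ [8, Theorem 9], ALQ and persistent ALQ coincide for win-based WAMs.

Lackner and Maly show that their characterization fails for basic WAMs by multiplying a voter's harmonic weight by $\pi$ from her first loss onwards. That rule meets the condition with $z_k=\pi$. By Theorem 9, it exhibits the only kind of deviation that persistent ALQ permits: a different weight for voters who have never lost.

**Proposition 10.** *A record-based WAM satisfies persistent SP if and only if $s(\sigma)h(\sigma)<(s(\tau)+1)h(\tau)$ for all records $\sigma,\tau$ of equal length that have no win in the same round.*

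For win-based WAMs, this is the condition that characterizes SP in [8, Theorem 6].

## 5 Discussion

Basic WAMs can do more than their win-based and loss-based subclasses, since they can combine simple proportionality with bounded dry spells. Access to a voter's entire record adds no further combination of our six axioms. Rules outside this class do achieve more. Perpetual Consensus satisfies BD, IUD, SP and AUQ, and Perpetual Phragmén satisfies BD, ALQ and JR [5, 8]. Both use the number of voters who share a win.

We have not optimized the dry spell guarantee in Theorem 4, and we do not know whether a basic WAM can combine SP with a linear guarantee. It would also be interesting to see how Theorem 1 changes if the weight function may depend on $n$.

## A Proof Details from Section 3

### Proof of Proposition 3

By Theorem 2, we may assume that a voter with $\ell$ losses has weight $\beta_\ell$, where $\beta_0=1$.

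*BD fails.* If $(\beta_\ell)$ is bounded, take an integer $q>\sup_\ell\beta_\ell$. Let $q$ voters always approve $\{a\}$ and one voter always approve $\{b\}$. The last voter never wins.

If $(\beta_\ell)$ is unbounded, let $D\ge1$ and choose $L$ with $\beta_L>\max\{\beta_0,\dots,\beta_{D-1}\}$. Repeat the profile $(\{a\},\{b\},\{a,b\})$ until one of the first two voters has exactly $L$ losses. The third voter has not lost so far. Then repeat $(\{a\},\{a\},\{b\})$ for $D$ rounds. By the choice of $L$, the third voter loses all of them.

*SP fails.* Suppose that SP holds. We consider three kinds of simple sequences, each with as many rounds as voters.

First, take $k+1$ singletons, where $k\ge1$. Before the last round, its winner has $k$ losses and all other voters have $k-1$. Hence $\beta_k\ge\beta_{k-1}$, so $(\beta_\ell)$ is non-decreasing.

Second, take a party of size $2$ and $\ell+1$ singletons. Before the last round won by a singleton, that singleton has at most $\ell+2$ losses and the party of size $2$ has exactly $\ell$. Hence $\beta_{\ell+2}\ge2\beta_\ell$, and so $\beta_{2j}\ge2^j$ for all $j$.

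Third, take a party of size $2j+1$ and one singleton, where $j\ge1$. Before the last round won by the large party, it has at most one loss and the singleton has exactly $2j$. Hence $(2j+1)\beta_1\ge\beta_{2j}\ge2^j$, which is false for large $j$. ∎

### Proof of Theorem 4(i)

The weight in round $1$ is $1$. A loss turns the state $(k,s,t)$ into $(k+1,s,t)$, and a win turns it into $(k+1,s+1,k)$. Since the weight determines the state, this defines $f$ and $g$ on all weights of states. Elsewhere, let both be the identity.

A loss increases the weight: $k^3$ increases and, for $s\ge1$, so do $\theta$ and $(k-t)/(2k)$. After a win, the weight is less than
$$\max\left\{\frac1{s+1},\frac1{2k+2}\right\}=\frac1{s+1}.$$
Before the win, it was at least $1/(s+1)$. This is clear for $s=0$. For $s\ge1$, it follows from $(1-1/k)/s\ge1/(s+1)$, which holds because $k\ge s+1$. Thus $g(x)\le x\le f(x)$. ∎

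### Proof of Theorem 4(iii)

Fix a decision sequence, and let $W_k$ be the set of voters who win round $k$. Since approval sets are non-empty, the total weight of $W_k$ is at least the weight of any single voter.

*Step 1: Every voter wins before round $2n$.* Suppose some voter has no win before round $k\ge n$. Her weight is at least $n$, while the voters with a win have total weight less than $n$. So $W_k$ contains a voter who wins for the first time. Applying this to the $n$ rounds $n,\dots,2n-1$ proves the claim.

For $k\ge2n$, let $s_k(u)\ge1$ be the number of wins of voter $u$ before round $k$. Let $r_k(u)=k-t$, where $t$ is her last win before round $k$. As $1/2<\theta<1$, every voter $v$ satisfies
$$\frac12\max\left\{\frac1{s_k(v)},\frac{r_k(v)}{2k}\right\}\le\sum_{u\in W_k}\left(\frac1{s_k(u)}+\frac{r_k(u)}{2k}\right).\tag{3}$$

*Step 2: For all voters $v$ and rounds $K\ge2n$, we have $K/s_K(v)\le\rho$, where $\rho=10n\ln(8n)$.* This is clear for $K<4n$. Let $K\ge4n$, and put $s=s_K(v)$ and $y=K/s>1$.

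There are at least $K/2$ rounds $k$ with $K/2\le k\le K$. Discard those in which some $u\in W_k$ has $s_k(u)\le s$. Each voter accounts for at most $s$ discarded rounds, so at least $K/2-ns$ rounds remain. We sum (3) over these rounds.

Each left-hand side is at least $1/(2s)$. On the right-hand side, fix a voter $u$. The values $s_k(u)$ that occur are distinct integers in $(s,K]$, so their reciprocals sum to at most $\ln y$. The values $r_k(u)$ are gaps between consecutive wins of $u$, so they sum to at most $K$. Since $2k\ge K$, they contribute at most $1$. Therefore
$$\frac{K/2-ns}{2s}\le n(\ln y+1),\qquad\text{that is,}\qquad y\le6n+4n\ln y.$$
Using $\ln y\le y/(8n)+\ln(8n)-1$ and $\ln(8n)>2$, we obtain $y\le4n+8n\ln(8n)\le\rho$.

*Step 3: Dry spells.* Suppose $v$ loses all rounds in an interval of $T>n$ rounds that starts in round $2n$ or later. Multiplying (3) by $k$ and using Step 2 gives
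$$\frac{r_k(v)}4\le\sum_{u\in W_k}\left(\rho+\frac{r_k(u)}2\right).$$
For each voter who wins in the interval, discard the first round of the interval that she wins. We sum the inequality over the remaining rounds, of which there are at least $T-n$.

The values $r_k(v)$ are distinct positive integers, so they sum to at least $(T-n)^2/2$. For each $u$, the values $r_k(u)$ are now gaps between consecutive wins inside the interval, so they sum to at most $T$. Hence
$$\frac{(T-n)^2}8\le nT\rho+\frac{nT}2.$$
Since $(T-n)^2\ge T^2-2nT$, this yields $T\le8n\rho+6n$. The same bound is trivial for $T\le n$. Allowing for the first $2n-1$ rounds, every dry spell is shorter than $8n\rho+8n\le84n^2\ln(8n)$. ∎

### Proof of Proposition 5

Suppose that the members of $S$ have a commonly approved alternative in rounds $k_1<\dots<k_m$, that $|S|\ge n/m$, and that no member of $S$ ever wins. Let $p_i|S|$ be the number of voters with a win in rounds $1,\dots,k_i$, and put $p_0=0$.

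Let $p|S|$ voters have a win before round $k_i$, so that $p\ge p_{i-1}$. Write $z=z_{k_i-1}$. The winning score in round $k_i$ is at least $|S|z$, of which voters with an earlier win contribute at most $p|S|z/k_i^3$. So at least $(1-p/k_i^3)|S|$ voters win for the first time. As $k_i\ge i$,
$$p_i\ge p+1-\frac p{k_i^3}\ge1+\left(1-\frac1{i^3}\right)p_{i-1}.$$
By induction, $p_i\ge i-\sum_{j=1}^i(j-1)/j^3$. The sum is less than $\sum_{j\ge2}j^{-2}<1$. Thus more than $(m-1)|S|\ge n-|S|$ voters win some round, a contradiction. ∎

## B Proof Details from Section 4

### Proof of Theorem 7

Put $\gamma=c+1$. By assumption, a party of size $x$ wins more than $kx/n-\gamma$ of the first $k$ rounds of any simple sequence.

*Step 1: A family of records.* For an integer $M\ge2$, define an infinite record $\sigma^M$ recursively by
$$\sigma^M_{k+1}=1\quad\Longleftrightarrow\quad h(\sigma^M_{\le k})\ge\frac{z_k}M.\tag{4}$$
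We claim that for every $m\ge1$ this record has an $m$-th loss, and that the number $a_m$ of wins before this loss satisfies
$$M-\frac{\gamma M}m-\gamma<a_m\le M.\tag{5}$$

Run the rule for $M+m$ rounds on a party of size $M$ and $m$ singletons, with ties in favour of the large party. By SP, the large party wins $M$ rounds and each singleton wins exactly one. So if the large party loses round $k+1$, it loses to a singleton without an earlier win, whose score is $z_k$. As long as such a singleton exists, the large party therefore wins round $k+1$ if and only if its score is at least $z_k$. Its record thus agrees with $\sigma^M$ up to and including the $m$-th loss. This gives $a_m\le M$.

The quota assumption after $a_m+m$ rounds gives
$$a_m+\gamma>\frac{(a_m+m)M}{M+m}.$$
This is equivalent to $(a_m+\gamma)m>(m-\gamma)M$, which completes the proof of (5).

*Step 2: Two particular records.* Let $L=6\gamma D$, $\sigma=\sigma^{5L}$ and $\tau=\sigma^{14L}$.

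By (5) with $m=L$, the $L$-th loss of $\sigma$ occurs by round $6L$ and is preceded by more than $5L-6\gamma$ wins. Since $a_m\le5L$ for all $m$, the record $\sigma$ has at most $5L$ wins in total. So it has fewer than $6\gamma$ wins after round $6L$. Split rounds $6L+1,\dots,7L$ into $6\gamma$ blocks of length $D$. In one of these blocks, $\sigma$ has only losses.

By (5) with $m=2\gamma$, the $2\gamma$-th loss of $\tau$ is preceded by more than $7L-\gamma$ wins, so it occurs after round $7L$. Hence $\tau$ has at most $2\gamma-1$ losses in the first $7L$ rounds.

*Step 3: A small electorate.* Take $2\gamma$ voters of *type* $\sigma$ and $2\gamma+2$ voters of type $\tau$, which makes $4c+6$ voters. The alternatives are $a$ and one alternative $b_v$ for each voter $v$. Initially all voters are *active*.

Round $k+1\le7L$ is defined as follows. If $\sigma_{k+1}=\tau_{k+1}=0$, we first *retire* one active voter of each type. Retired voters approve $\{a\}$ in this and all later rounds. An active voter $v$ approves $\{a\}$ if her type has a $1$ in position $k+1$, and $\{b_v\}$ otherwise. Retirements happen at most $2\gamma-1$ times. So at least one voter of type $\sigma$ and three voters of type $\tau$ remain active throughout.

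We show by induction that $a$ wins every round. Suppose it has won the first $k$ rounds. Then every voter who is still active has record $\sigma_{\le k}$ or $\tau_{\le k}$, according to her type. There are four cases.

- If $\sigma_{k+1}=\tau_{k+1}=1$, then only $a$ is approved.
- If $\sigma_{k+1}=\tau_{k+1}=0$, the two newly retired voters give $a$ a score of at least $h(\sigma_{\le k})+h(\tau_{\le k})$. This exceeds the score of every $b_v$.
- If $\sigma_{k+1}=1$ and $\tau_{k+1}=0$, then by (4) the score of $a$ is at least
$$h(\sigma_{\le k})\ge\frac{z_k}{5L}>\frac{z_k}{14L}>h(\tau_{\le k}).$$
- If $\sigma_{k+1}=0$ and $\tau_{k+1}=1$, then by (4) the score of $a$ is at least
$$3h(\tau_{\le k})\ge\frac{3z_k}{14L}>\frac{z_k}{5L}>h(\sigma_{\le k}).$$

In the last two cases, the final term bounds the score of every $b_v$. So $a$ wins in all four cases.

After $7L=42(c+1)D$ rounds, an active voter of type $\sigma$ has record $\sigma_{\le7L}$. By Step 2, she has lost $D$ consecutive rounds. The statement about ALQ is the case $c=0$. ∎

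### Proof of Theorem 9

In a simple $K$-decision sequence, call $q_i=Kx_i/n$ the *quota* of a party $i$ of size $x_i$. Any positive rationals with sum $K$ occur as quotas. The score of a party is proportional to its quota times the weight of its members.

*Necessity.* Let $k\ge1$ and $K=k+1$. Take $\sigma\in\{0,1\}^k\setminus\{1^k\}$, put $s=s(\sigma)$, and let $\varepsilon\in(0,1)$ be rational. Let party $P$ have record $\sigma$ and party $Q$ have record $0^k$. Assign the $k-s\ge1$ rounds lost by $P$ to $k-s$ further parties, one round each. One of these parties has quota $\varepsilon$ and the others have quota $1$. The quotas of $P$ and $Q$ must then sum to $s+2-\varepsilon$.

If they are $s+1$ and $1-\varepsilon$, then only $P$ is below its lower quota, and by exactly one round. So $P$ must win round $K$, and $(s+1)h(\sigma)\ge(1-\varepsilon)z_k$. If they are $s+1-\varepsilon$ and $1$, then $Q$ must win, and $z_k\ge(s+1-\varepsilon)h(\sigma)$. Letting $\varepsilon\to0$ gives $h(\sigma)=z_k/(s+1)$.

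For the record $1^k$, take two parties with quotas $k$ and $1$. Assign the first $k$ rounds to the first party, and break ties in its favour. The second party must win round $K$, so $z_k>kh(1^k)$.

*Sufficiency.* We use the earliest-deadline-first argument from scheduling. Suppose party $i$ has $s_i$ wins after $k<K$ rounds. Call it *short* if $s_i+1\le q_i$, and put
$$\Delta=\sum_i\max\{0,\lfloor q_i\rfloor-s_i\}.$$
Lower quota is attainable exactly if $\Delta\le K-k$. It suffices to show that the rule's next choice keeps it attainable. This is automatic if $\Delta<K-k$. So let $\Delta=K-k\ge1$. Then a short party exists, and we must show that a short party wins.

If $k=0$ or no party has record $1^k$, the scores are proportional to $q_i/(s_i+1)$. This ratio is at least $1$ precisely for the short parties, so one of them wins.

Otherwise, $k\ge1$, one party $P$ has record $1^k$, and all others have record $0^k$. If $P$ is short, then $\sum_i\lfloor q_i\rfloor=\Delta+k=K$. Hence all quotas are positive integers, and every party is short. If $P$ is not short, then $\sum_{i\ne P}\lfloor q_i\rfloor=K-k$, so $q_P\le k$ and $q_Ph(1^k)<z_k$. For $i\ne P$, we have $q_iz_k\ge z_k$ precisely if $i$ is short. Again a short party wins. ∎

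### Proof of Proposition 10

For $K=n$, lower quota is attainable exactly if no party has more wins than members.

Assume the stated inequality. Consider a party with record $\sigma$ that has as many wins as members after $k<n$ rounds. Its score is $s(\sigma)h(\sigma)$. Some other party, with record $\tau$, has fewer wins than members, and so has score at least $(s(\tau)+1)h(\tau)$. The two records have no win in the same round. Hence the first party does not win the next round, and persistent SP follows.

Conversely, assume persistent SP, and let $\sigma,\tau\in\{0,1\}^k$ have no win in the same round. The inequality is trivial if $s(\sigma)=0$. Otherwise, take a party of size $s(\sigma)$ with record $\sigma$ and a party of size $s(\tau)+1$ with record $\tau$. Assign each round lost by both to a separate singleton. Then $n=k+1$, and the second party must win the last round even if ties favour the first. This gives the strict inequality. ∎
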